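# Square-root lower and upper bounds for modulus-based matrix splitting iteration methods for nonlinear complementarity problems of $H$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many steps modulus-based iterations need for the complementarity problem with $f(z)=Az+q+\varphi(z)$, where $\varphi$ acts componentwise with slopes between $0$ and $\Psi$. Let $\kappa=\rho(\langle A\rangle^{-1}(D_A+\Psi))$. For every $H_+$-matrix, symmetric or not, we give a modulus-based method that converges globally with factor $1-c/\sqrt\kappa$. Each step evaluates $\varphi$ once and solves one linear system with a fixed matrix. We then prove worst-case lower bounds for all modulus-based schemes whose matrices are fixed in advance, allowing arbitrary splittings, preconditioners, memory and step-dependent parameters. The order $\sqrt\kappa$ is optimal for every $M$-matrix when $\Psi\ge\beta D_A$ with a fixed $\beta>0$. The barrier persists for $\varphi=0$. For the discrete Laplacian with small mesh size $h$ and tolerance $\exp(-1/h)\le\epsilon\le h$, the least number of steps has exact order $h^{-1}\ln(1/\epsilon)$ in three or more dimensions, and order at least $h^{-1}\sqrt{\ln(1/\epsilon)}$ in two.

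**Keywords** Nonlinear complementarity problem · Modulus-based matrix splitting iteration method · $H$-matrix · Lower bound · Acceleration

**Mathematics Subject Classification** 65F10 · 90C33 · 65Y20

## 1 Introduction

Given $A\in\mathbf R^{n\times n}$, $q\in\mathbf R^n$ and a mapping $\varphi$, the nonlinear complementarity problem NCP($f$) asks for a vector $z$ with

$$f(z)=Az+q+\varphi(z)\ge0,\quad z\ge0,\quad z^Tf(z)=0.\tag{1}$$

We study the weakly nonlinear case, in which $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))^T$ and

$$0\le\frac{\varphi_i(s)-\varphi_i(t)}{s-t}\le\psi_i\quad(s\ne t),\qquad\Psi=\mathrm{diag}(\psi_1,\dots,\psi_n).\tag{2}$$

The case $\varphi=0$ is the linear complementarity problem [1]. Discretized obstacle problems are a standard source of both.

Bai [2] turned the modulus method of van Bokhoven [3] into a matrix splitting iteration, and this was carried over to (1) in [4,5]. For $H_+$-matrices, convergence was proved in [4] for $H$-compatible splittings. Zheng [6] admitted all $H$-splittings and a larger set of parameter matrices. There are also two-step [7], multisplitting [8], preconditioned [9], relaxation [10], accelerated [11] and multigrid [12] variants; see [13] for a recent survey.

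The reason for admitting more splittings and parameters is to find a faster iteration, so one wants to know how fast the best choice can be. Earlier work optimizes an upper bound within one family of methods. Examples are [14] for $H_+$-matrices and [15] for symmetric positive definite linear problems. The lower bounds of black-box optimization [16] do not answer the question, because a splitting method knows $A$ and may solve linear systems with it.

In this paper we bound the speed of all modulus-based schemes whose linear operations are fixed in advance (Definition 1). Let $\kappa=\rho(\langle A\rangle^{-1}(D_A+\Psi))$. In the usual parameter domain, the standard splittings of an $M$-matrix need order $\kappa$ steps per digit in the worst case (Remark 1). Our results are as follows.

- For every $H_+$-matrix there is a globally convergent scheme that asymptotically needs $O(\sqrt\kappa)$ steps per digit (Theorem 3.1). A step solves one system with a fixed diagonal shift of $A$. For symmetric $A$, a diagonal system suffices.
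- For every $M$-matrix, every scheme needs order $\sqrt{\rho(A^{-1}\Psi)}$ steps per digit in the worst case (Theorem 3.2). This matches the upper bound when $\Psi\ge\beta D_A$ with $\beta>0$ fixed.
- For irreducible $M$-matrices, the constraint $z\ge0$ alone imposes a square-root bound, weakened by a factor that counts the returns of an associated random walk (Theorem 3.3). For the discrete Laplacian this bound is sharp in dimension $d\ge3$, and sharp up to the square root of a logarithm for $d=2$, in the tolerance range given in the abstract. In particular, no scheme in the class has a mesh-independent worst-case iteration count for these obstacle problems.

The new method combines the Peaceman–Rachford iteration [17] with Nesterov's acceleration in the form of [18]; see [19] for a related treatment of variational inequalities. For symmetric $A$, accelerated projected gradient methods already have order $\sqrt\kappa$. If resolvents of $\varphi$ are available, this order also follows from [20] and Lemma 1 below. Theorem 3.1 needs neither symmetry nor resolvents of $\varphi$.

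Theorem 3.2 applies the classical Chebyshev argument to the slope of $\varphi$ instead of the spectrum of $A$. Theorem 3.3 is the main new argument. It adapts the polynomial method of Boolean and quantum query complexity [21,22], with the contact set as the unknown input. Mesh dependence of a different method, the primal-dual active set strategy, is studied in [23].

Section 2 collects notation and lemmas. Section 3 proves the bounds, Sect. 4 applies them to model problems, and Sect. 5 concludes.

## 2 Preliminaries

Inequalities and absolute values are taken entrywise, while $\preceq$ denotes the semidefinite order. The vector of ones is $e$, and $\rho(\cdot)$ is the spectral radius. We write $A=D_A-B_A$, where $D_A$ is the diagonal of $A$. The comparison matrix is $\langle A\rangle=|D_A|-|B_A|$.

An $M$-matrix is a nonsingular matrix with $B_A\ge0$ and $A^{-1}\ge0$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. Standard facts on these classes and on Perron vectors are taken from [24]. For an $H_+$-matrix we put

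$$\kappa=\rho\big(\langle A\rangle^{-1}(D_A+\Psi)\big)\ge1.$$

A norm is *monotone* if $|x|\le|y|$ implies $\|x\|\le\|y\|$. For a positive diagonal matrix $W$, let $(x,y)_W=x^TWy$. The corresponding norm $\|\cdot\|_W$ is monotone.

The first lemma is a form of Schur's test.

**Lemma 1** *Let $A$ be an $H_+$-matrix, $\Lambda=D_A+\Psi$ and $0<\omega<\kappa^{-1/2}$. There is a positive diagonal matrix $W$ such that*

$$\|I-\Lambda^{-1}(A+S)\|_W\le1-\omega^2$$

*for every diagonal $S$ with $0\le S\le\Psi$. Moreover,* (1) *has a unique solution $z^*$.*

*Proof* The matrix $K=I-\Lambda^{-1}\langle A\rangle$ satisfies $|I-\Lambda^{-1}(A+S)|\le K$ and $\rho(K)=1-1/\kappa<c$, where $c=1-\omega^2$. The positive vectors $\xi=(cI-K)^{-1}e$ and $\eta=(cI-K^T)^{-1}e$ satisfy $K\xi\le c\xi$ and $K^T\eta\le c\eta$. For $W=\mathrm{diag}(\eta_i/\xi_i)$, the Cauchy–Schwarz inequality gives

$$\big\|K|y|\big\|_W^2\le\sum_i\frac{\eta_i}{\xi_i}(K\xi)_i\sum_jK_{ij}\frac{y_j^2}{\xi_j}\le c^2\|y\|_W^2.$$

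By (2), the map $z\mapsto\max(0,z-\Lambda^{-1}f(z))$ is therefore a contraction. Its fixed points are the solutions of (1). $\square$

**Lemma 2** *Let $\|\cdot\|$ be monotone and $0\ne v\ge0$. There is $\ell\ge0$ with $\ell^Tv=1$ and $|\ell^Ty|\le\|y\|/\|v\|$ for all $y$.*

*Proof* The Hahn–Banach theorem gives such an $\ell$ without the sign condition. By monotonicity, $|\ell|$ obeys the same bound. Hence $1=\ell^Tv\le|\ell|^Tv\le1$, and we may replace $\ell$ by $|\ell|$. $\square$

**Lemma 3** (Chebyshev; see [25]) *Let $a>0$ and let $Q$ be a real polynomial of degree at most $k$ with $|Q(-1/a)|=1$. Then*

$$\max_{[0,1]}|Q|\ge\frac1{\cosh(2k\,\mathrm{arsinh}\,a^{-1/2})}\ge\exp(-2k/\sqrt a).$$

The last lemma is a variant of the lower bound of Newman and Rivlin [26] for the approximation of monomials.

**Lemma 4** *Let $F(p)=\sum_jc_jp^j$ be a polynomial with all $c_j\ge0$. Let $Q$ have degree at most $k$, where $k\ge1$, and let $r\ge8k$. Then*

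$$\max_{[0,1]}|F-Q|\ge\frac1{16}\exp(-12k^2/r)\sum_{j\ge r}c_j.$$

*Proof* Put $p=\cos^2(t/2)$. Then $Q$ becomes a trigonometric polynomial of degree at most $k$, and

$$p^j=\sum_{|l|\le j}b_{jl}\exp(\mathrm ilt),\qquad b_{jl}=4^{-j}\binom{2j}{j+l}.$$

Let $\mathcal F_k$ be the Fejér operator, which has Fourier multiplier $\max(0,1-|l|/k)$ and norm $1$ in the maximum norm. The operator $I-2\mathcal F_{2k}+\mathcal F_k$ has norm at most $4$. Its multiplier is nonnegative, vanishes for $|l|\le k$, and equals $1$ for $|l|\ge2k$. Applying it to $F-Q$ and setting $t=0$ gives

$$4\max_{[0,1]}|F-Q|\ge\sum_jc_j\sum_{|l|\ge2k}b_{jl}.$$

For $j\ge1$ and $0\le l\le j/2$ we have

$$b_{jl}=b_{j0}\prod_{i=1}^l\Big(1-\frac l{j+i}\Big)\ge\frac1{2\sqrt j}\Big(1-\frac lj\Big)^l\ge\frac{4^{-l^2/j}}{2\sqrt j}.$$

Let $j\ge r$. The interval $[2k,2k+\sqrt j/2]$ contains at least $\sqrt j/2$ integers $l$. They satisfy $l\le j/2$ and $l^2\le8k^2+j/2$. Counting both signs of $l$, we get

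$$\sum_{|l|\ge2k}b_{jl}\ge\tfrac14\,4^{-8k^2/j}\ge\tfrac14\exp(-12k^2/r).\qquad\square$$

## 3 Upper and lower bounds

Let $A=M-N$, and let $\Omega$ be a positive diagonal matrix with $\Omega+M$ nonsingular. We first recall the known iteration, with its inessential scaling constant set to $2$.

**Method 1** [4–6] *Given $x^{(0)}\in\mathbf R^n$, put $z^{(k)}=\frac12(|x^{(k)}|+x^{(k)})$ for $k\ge0$, where*

$$(\Omega+M)x^{(k)}=Nx^{(k-1)}+(\Omega-A)|x^{(k-1)}|-2\big[q+\varphi(z^{(k-1)})\big],\quad k=1,2,\dots$$

A *starting pair* consists of vectors $z^{(0)},w^{(0)}\ge0$ with $(z^{(0)})^Tw^{(0)}=0$. Choosing $x^{(0)}$ is equivalent to choosing a starting pair, through

$$x^{(0)}=z^{(0)}-\Omega^{-1}w^{(0)},\qquad|x^{(0)}|=z^{(0)}+\Omega^{-1}w^{(0)}.\tag{3}$$

We measure the initial error by the vector

$$E^{(0)}=|z^{(0)}-z^*|+D_A^{-1}|w^{(0)}-f(z^*)|.$$

**Definition 1** A *modulus-based scheme* with $k\ge1$ steps keeps a list of vectors, initially $q,z^{(0)},w^{(0)}$. In step $j$ it forms $y^{(j-1)}\in\mathbf R^n$ from the list and appends $\varphi(y^{(j-1)})$. It then forms $x^{(j)}\in\mathbf R^n$ from the list and appends $|x^{(j)}|$. After step $k$ it forms the output $z^{(k)}$ from the list. We require:

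(a) Each vector is formed by a linear map. These maps may depend in any way on $A$, $\Psi$, $j$ and $k$, but not on $q$, $\varphi$ or the starting pair.

(b) If the starting pair is $(z^*,f(z^*))$ and $z^*+f(z^*)>0$, then $z^{(k)}=z^*$, and every $x^{(j)}$ has the same componentwise signs as $z^*-f(z^*)$.

Fix a monotone norm. The *error ratio* $\varepsilon_k$ of the scheme is the least constant such that

$$\|z^{(k)}-z^*\|\le\varepsilon_k\|E^{(0)}\|$$

for all $q$, all $\varphi$ satisfying (2), and all starting pairs. We denote by $k_*(\epsilon)$ the least $k$ for which some scheme has $\varepsilon_k\le\epsilon$.

Method 1 is such a scheme for every splitting. So are the variants in [7–10], provided that their matrices and parameters are prescribed and each substep is counted. The linear maps may be dense, and may contain $A^{-1}$ or linear multigrid cycles. For $\varphi=0$, the class also contains projected Jacobi, multicolour projected SOR with one step per colour, and the Douglas–Rachford method with any prescribed sequence of diagonal parameters.

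The following scheme gives the upper bound.

**Method 2** *Let $A=M-N$, let $\Lambda$ be a positive diagonal matrix and let $\omega>0$. Put $\Omega=\omega\Lambda$ and $\theta=\omega/(2+\omega)$. Given a starting pair, define $x^{(0)}$ by* (3) *and let $u^{(0)}=\bar u^{(0)}=z^{(0)}$. For $k=1,2,\dots$ compute*

$$\begin{aligned}
y^{(k-1)}&=(1-\theta)\bar u^{(k-1)}+\theta u^{(k-1)},\\
(2\Omega+M)u^{(k)}&=Ny^{(k-1)}+\Omega\big(|x^{(k-1)}|+u^{(k-1)}\big)-q-\varphi(y^{(k-1)}),\\
\bar u^{(k)}&=(1-\theta)\bar u^{(k-1)}+\theta u^{(k)},\\
x^{(k)}&=2u^{(k)}-|x^{(k-1)}|,\qquad z^{(k)}=\tfrac12\big(|x^{(k)}|+x^{(k)}\big).
\end{aligned}\tag{4}$$

**Theorem 3.1** *Let $A$ be an $H_+$-matrix and let* (2) *hold. Make one of the following choices:*

(I) $\Lambda=D_A+\Psi$ *and* $M=A$;

(II) *if $A$ is symmetric,* $\Lambda=2D_A+\Psi$ *and* $M=\omega^2\Lambda$.

*Suppose that $0<\omega\le\frac12$ and $\omega^2\rho(\langle A\rangle^{-1}\Lambda)<1$. In both cases $\omega=1/(2\sqrt\kappa)$ is admissible. Then, for every starting pair, Method* 2 *satisfies*

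$$\|z^{(k)}-z^*\|_W\le\frac3\omega\Big(1+\frac\omega2\Big)^{-k/2}\|E^{(0)}\|_W,\tag{5}$$

*where $W$ is given by Lemma* 1 *in case* (I) *and $W=\Lambda$ in case* (II).

*Proof* The matrix $2\Omega+M$ is an $H_+$-matrix, so (4) is well defined. We drop the subscript $W$. In both cases $W\Lambda^{-1}N$ is symmetric and

$$\|I-\Lambda^{-1}M\|\le1-\omega^2,\qquad0\preceq-W\Lambda^{-1}N\preceq W\Lambda^{-1}(\Lambda-\Psi).\tag{6}$$

In case (I), this follows from Lemma 1 and $N=0$. In case (II), the first inequality is immediate. For the others, note that $y^TAy$ and $y^T(2D_A-A)y$ are both at least $|y|^T\langle A\rangle|y|\ge\omega^2y^T\Lambda y$.

Define

$$H(y)=\sum_i\frac{W_{ii}}{\Lambda_{ii}}\int_{z_i^*}^{y_i}\big(\varphi_i(t)-\varphi_i(z_i^*)\big)\,\mathrm dt-\frac12(y-z^*)^TW\Lambda^{-1}N(y-z^*).$$

Its gradient for the $W$-inner product is $G(y)=\Lambda^{-1}[\varphi(y)-\varphi(z^*)-N(y-z^*)]$. By (2) and (6),

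$$0\le H(y')-H(y)-(G(y),y'-y)\le\tfrac12\|y'-y\|^2.\tag{7}$$

In particular, $0\le H(y')\le\frac12\|y'-z^*\|^2$. Combining this with the left inequality of (7) at $y'=z^*+G(y)$ gives

$$H(y)+(G(y),z^*-y)\le-\tfrac12\|G(y)\|^2.\tag{8}$$

Let $x^*=z^*-\Omega^{-1}f(z^*)$. Then $|x^*|=z^*+\Omega^{-1}f(z^*)$, and $(x,u,\bar u)=(x^*,z^*,z^*)$ is a fixed point of (4). This also verifies Definition 1(b). Fix $k\ge1$ and write

$$u=u^{(k)}-z^*,\quad x=x^{(k)}-x^*,\quad\Delta=u^{(k)}-u^{(k-1)},$$

$$a=|x^{(k-1)}|-|x^*|,\quad b=\Lambda^{-1}Mu,\quad c=G(y^{(k-1)}).$$

Subtracting the fixed-point equations from (4) yields

$$b+c+\omega\Delta+\omega(u-a)=0,\qquad x=2u-a.\tag{9}$$

We take the inner product of the first equation with $2u$ and estimate the four terms. From (6), $\omega\le\frac12$ and $\|a\|\le\|x^{(k-1)}-x^*\|$, we get

$$\begin{aligned}
2(b,u)&=\|b\|^2+\|u\|^2-\|u-b\|^2\ge\|b\|^2+\tfrac32\omega^2\|u\|^2,\\
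2\omega(\Delta,u)&=\omega\big(\|u\|^2-\|u^{(k-1)}-z^*\|^2+\|\Delta\|^2\big),\\
2\omega(u-a,u)&\ge\tfrac\omega2\big(\|x\|^2-\|x^{(k-1)}-x^*\|^2\big).
\end{aligned}$$

For the remaining term put $y=y^{(k-1)}$, so that $\bar u^{(k)}-y=\theta\Delta$. By (7) and (8),

$$\begin{aligned}
H(\bar u^{(k)})&\le(1-\theta)\big[H(y)+(c,\bar u^{(k-1)}-y)\big]+\theta\big[H(y)+(c,z^*-y)\big]+\theta(c,u)+\tfrac{\theta^2}2\|\Delta\|^2\\
&\le(1-\theta)H(\bar u^{(k-1)})-\tfrac\theta2\|c\|^2+\theta(c,u)+\tfrac{\theta^2}2\|\Delta\|^2.
\end{aligned}$$

Since $(1-\theta)/\theta=2/\omega$ and $\theta\le\omega/2$, it follows that

$$2(c,u)\ge\Big(\frac4\omega+2\Big)H(\bar u^{(k)})-\frac4\omega H(\bar u^{(k-1)})+\|c\|^2-\frac\omega2\|\Delta\|^2.$$

Set

$$V_k=\frac4\omega H(\bar u^{(k)})+\omega\|u^{(k)}-z^*\|^2+\frac\omega2\|x^{(k)}-x^*\|^2.$$

Adding the four estimates gives

$$V_{k-1}-V_k\ge2H(\bar u^{(k)})+\tfrac32\omega^2\|u\|^2+\|b\|^2+\|c\|^2+\tfrac\omega2\|\Delta\|^2.$$

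By (9), $\omega x=\omega u-b-c-\omega\Delta$, and so

$$\tfrac14\omega^2\|x\|^2\le\omega^2\|u\|^2+\|b\|^2+\|c\|^2+\omega^2\|\Delta\|^2.$$

As $\omega^2\le\omega/2$, we conclude that $V_{k-1}-V_k\ge\frac\omega2V_k$.

Finally, $|x^{(0)}-x^*|\le E^{(0)}/\omega$. Hence

$$V_0\le\Big(\frac2\omega+\omega+\frac1{2\omega}\Big)\|E^{(0)}\|^2\le\frac3\omega\|E^{(0)}\|^2.$$

Together with $\|z^{(k)}-z^*\|^2\le\|x^{(k)}-x^*\|^2\le\frac2\omega V_k$, this proves (5). $\square$

The method needs only an upper bound for $\kappa$. The matrix $W$ is used only in the analysis.

*Remark 1* Let $A$ be an $M$-matrix, $N\ge0$ and $\Omega\ge D_A+\Psi$. This includes $M=A$ and the Jacobi and Gauss–Seidel splittings, with $\Omega$ as in [6, Theorem 3.2(I)]. For $\varphi=0$, near a positive solution, Method 1 multiplies the error by $I-2(\Omega+M)^{-1}A$. The Perron root $\nu$ of $A^{-1}(\Omega+N)$ is at least $\kappa$. Its Perron vector is an eigenvector of the error matrix, with eigenvalue

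$$\frac{\nu-1}{\nu+1}\ge\frac{\kappa-1}{\kappa+1}.$$

Thus Theorem 3.1 improves on the true worst-case rate of these iterations, and not only on its known estimates.

We turn to lower bounds. The first is caused by the nonlinear term.

**Theorem 3.2** *Let $A$ be an $M$-matrix, $\Psi\ne0$ and $\kappa_\Psi=\rho(A^{-1}\Psi)$. In every monotone norm, every modulus-based scheme with $k$ steps satisfies*

$$\varepsilon_k\ge\exp\big(-2(k+1)/\sqrt{\kappa_\Psi}\big).$$

*Proof* The nonnegative matrix $A^{-1}\Psi$ has a positive diagonal entry, so $\kappa_\Psi>0$. Choose $0\ne v\ge0$ with $\Psi v=\kappa_\Psi Av$. For $\sigma\in[0,1]$ and $\tau\ge0$ take

$$\varphi(z)=\sigma\Psi(z-e),\quad q=-Ae-\tau Av,\quad(z^{(0)},w^{(0)})=(e,0).$$

Then

$$z^*=e+\frac{\tau v}{1+\sigma\kappa_\Psi},\qquad f(z^*)=0,\qquad E^{(0)}=\frac{\tau v}{1+\sigma\kappa_\Psi}.$$

For $\tau=0$, Definition 1(b) gives $z^{(k)}=e$ and $x^{(j)}>0$ for all $j\le k$. By continuity, the $x^{(j)}$ stay positive for small $\tau>0$. The moduli then act as the identity, and every vector in the list is affine in $\tau$.

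The coefficients of $\tau$ in the initial list do not depend on $\sigma$, and an evaluation of $\varphi$ multiplies a coefficient by $\sigma\Psi$. Hence $z^{(k)}=e+\tau P(\sigma)$ for one vector polynomial $P$ of degree at most $k$.

Let $\ell$ be given by Lemma 2. The definition of $\varepsilon_k$ implies

$$\big|(1+\sigma\kappa_\Psi)\,\ell^TP(\sigma)-1\big|\le\varepsilon_k,\qquad0\le\sigma\le1.$$

The polynomial inside the absolute value has degree at most $k+1$ and equals $-1$ at $\sigma=-1/\kappa_\Psi$. Lemma 3 completes the proof. $\square$

**Corollary 1** *Let $A$ be an $M$-matrix, $\Psi\ge\beta D_A$ with $\beta>0$, and $0<\epsilon<1$. In the norm of Theorem* 3.1 *for $\omega=1/(2\sqrt\kappa)$,*

$$\frac12\sqrt{\frac{\beta\kappa}{1+\beta}}\,\ln\frac1\epsilon-1\le k_*(\epsilon)\le10\sqrt\kappa\,\ln\frac{6\sqrt\kappa}\epsilon+1.$$

*Proof* Use $\kappa\le(1+1/\beta)\kappa_\Psi$ in Theorem 3.2, and $\ln(1+\omega/2)\ge2\omega/5$ in (5). $\square$

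Theorem 3.2 says little when $\Psi$ is small, and it does not apply to methods that treat $\varphi$ implicitly. The next theorem uses only $\varphi=0$. There is then no continuous slope to vary, so we vary the density of a random contact set.

For an irreducible $M$-matrix of order $n\ge2$, let

$$J=D_A^{-1}B_A,\qquad\mu=\rho(J)\in(0,1),\qquad g_m=\max_i\sum_{t=0}^{m-1}\frac{(J^t)_{ii}}{\mu^t}.\tag{10}$$

**Theorem 3.3** *Let $A$ be an irreducible $M$-matrix of order $n\ge2$. Let $k,m$ be positive integers, $g\ge g_m$ and $m\ge32gk$. In every monotone norm, every modulus-based scheme with $k$ steps satisfies*

$$\varepsilon_k\ge\frac1{32}\,\mu^{m-1}\exp\Big(-\frac{48gk^2}m\Big),\tag{11}$$

*even if only problems with $\varphi=0$ are admitted.*

*Proof* Choose $v>0$ with $Jv=\mu v$, and put $b=Av=(1-\mu)D_Av$. Let $\ell$ be given by Lemma 2.

**Step 1: one problem for each contact set.** For $s\in\{0,1\}^n$ let $\mathcal I=\{i:s_i=1\}$. Take $\varphi=0$ and

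$$z^{(0)}=s,\qquad w^{(0)}=e-s,\qquad q=w^{(0)}-Az^{(0)}-\tau b.$$

Let $u_s$ vanish outside $\mathcal I$, and on $\mathcal I$ let

$$(u_s)_{\mathcal I}=A_{\mathcal{II}}^{-1}b_{\mathcal I}=(1-\mu)\sum_{t\ge0}(J_{\mathcal{II}})^tv_{\mathcal I}.\tag{12}$$

The series shows that $0\le u_s\le v$. For small $\tau\ge0$ the solution is

$$z^*=z^{(0)}+\tau u_s,\qquad f(z^*)=w^{(0)}+\tau(Au_s-b).$$

Indeed, $Au_s-b$ vanishes on $\mathcal I$, and $w^{(0)}$ is positive outside $\mathcal I$. For $i\notin\mathcal I$ we have

$$0\le(b-Au_s)_i=(b+B_Au_s)_i\le(b+B_Av)_i=a_{ii}v_i.$$

Therefore $E^{(0)}\le\tau v$.

**Step 2: the response of the scheme has low degree.** For $\tau=0$, Definition 1(b) gives $z^{(k)}=s$ and shows that every $x^{(j)}$ has sign vector $2s-e$. These signs persist for small $\tau>0$, so

$$|x^{(j)}|=(2\,\mathrm{diag}(s)-I)\,x^{(j)}.$$

Every vector in the list is thus affine in $\tau$. The coefficients of $\tau$ in the initial list are $-b,0,0$, whatever $s$ is. Each modulus raises their degree as polynomials in $s_1,\dots,s_n$ by at most one. Hence $z^{(k)}=s+\tau P(s)$ for one vector polynomial $P$ of total degree at most $k$. By Step 1,

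$$|\ell^TP(s)-\ell^Tu_s|\le\varepsilon_k\qquad\text{for all }s\in\{0,1\}^n.$$

Now let the $s_i$ be independent, with $\Pr(s_i=1)=p$. Put $Q(p)=\mathbf E\,\ell^TP(s)$ and $F(p)=\mathbf E\,\ell^Tu_s$. A monomial involving $j$ distinct variables has expectation $p^j$. Thus $Q$ has degree at most $k$, and

$$\max_{[0,1]}|F-Q|\le\varepsilon_k.\tag{13}$$

**Step 3: the true response has weight on high degrees.** Let $X_0,X_1,\dots$ be the Markov chain with initial probabilities $\ell_iv_i$ and transition probabilities $J_{ij}v_j/(\mu v_i)$. For fixed $s$, expanding (12) over paths gives

$$\ell^Tu_s=(1-\mu)\sum_{t\ge0}\mu^t\,\mathbf E\,[s_{X_0}s_{X_1}\cdots s_{X_t}].$$

Let $R_t$ be the number of distinct states among $X_0,\dots,X_{t-1}$. Averaging over $s$, we find

$$F(p)=\sum_{j=1}^nc_jp^j,\qquad c_j=(1-\mu)\sum_{t\ge0}\mu^t\Pr(R_{t+1}=j)\ge0.$$

Since $R_t$ is nondecreasing in $t$, we have $\sum_{j\ge r}c_j\ge\mu^{m-1}\Pr(R_m\ge r)$ for every $r$.

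Let $Z$ be the number of pairs $(t,t')$ with $0\le t,t'<m$ and $X_t=X_{t'}$. The Cauchy–Schwarz inequality, applied to the numbers of visits, gives $m^2\le R_mZ$. The probability of being back at $i$ after $t$ steps is $(J^t)_{ii}/\mu^t$, so $\mathbf EZ\le2mg$. By Markov's inequality, $Z\le4mg$ with probability at least $\frac12$. For $r=m/(4g)$ we obtain

$$\sum_{j\ge r}c_j\ge\tfrac12\mu^{m-1}.$$

Since $r\ge8k$, Lemma 4 and (13) give (11). $\square$

**Corollary 2** *Let $A$ be as in Theorem* 3.3 *and let $0<\epsilon<1/32$. Put*

$$\lambda=\ln\frac1\mu,\qquad L=\frac12\ln\frac1{32\epsilon},\qquad m=\lceil L/\lambda\rceil.$$

*If $g\ge g_m$ and $g\lambda\le1/22$, then*

$$k_*(\epsilon)\ge\frac L{7\sqrt{g\lambda}}.\tag{14}$$

*Without any condition on $g$, for $\epsilon\le1/250$,*

$$k_*(\epsilon)\ge\frac1{13}\Big(\lambda\max_ia_{ii}(A^{-1})_{ii}\Big)^{-1/2}.\tag{15}$$

*Proof* Suppose that $k<L/(7\sqrt{g\lambda})$. Then $32gk\le L/\lambda\le m$, $48gk^2/m<L$ and $\mu^{m-1}>\exp(-L)$. So (11) gives $\varepsilon_k>\epsilon$, which proves (14).

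For (15), take $L=1$. This corresponds to a tolerance larger than $1/250$. Then $\mu^{-t}<3$ for $t<m$, and $\sum_{t\ge0}J^t=A^{-1}D_A$. Hence we may use $g=3\max_ia_{ii}(A^{-1})_{ii}$. If $g\lambda\le1/22$, apply (14). Otherwise the right side of (15) is less than $1$. $\square$

For $\Psi=0$ we have $\kappa=1/(1-\mu)$, so $\lambda^{-1/2}\sim\sqrt\kappa$ as $\mu\to1$.

*Remark 2* The lower bounds concern the worst case over the data and the starting pair. They do not exclude faster convergence for particular data, such as problems with a regular free boundary. Nor do they apply to methods whose linear operations depend on the iterates or on $q$. Such methods include Newton and active set methods, Anderson extrapolation, monotone multigrid [27] and the nearly linear time algorithm of [28]. A sweep that takes moduli one component after another, as in [11], is not a single step in the sense of Definition 1.

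## 4 Examples

We apply the theorems to two model problems, using the Euclidean norm. All numbers below are values of the proved bounds; no numerical experiments are reported.

*Example 1* Let $d\ge2$, and let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $(0,1)^d$ with mesh size $h$. It has diagonal entries $2d$ and entries $-1$ between neighbouring nodes. Let $\Psi=\psi I$ with $0\le\psi\le2$. The experiments in [6] use $d=2$ and $\psi=2$.

**Corollary 3** *There are $c,C,h_0>0$, depending only on $d$, such that the following bounds hold for $h\le h_0$ and $\exp(-1/h)\le\epsilon\le1/100$.*

(i) $k_*(\epsilon)\le Ch^{-1}\ln(1/(h\epsilon))$, *and this is achieved with a diagonal $M$.*

(ii) *Even for $\varphi=0$,*

$$k_*(\epsilon)\ge\frac ch\ln\frac1\epsilon\quad(d\ge3),\qquad k_*(\epsilon)\ge\frac ch\,\frac{\ln(1/\epsilon)}{\sqrt{\ln(1/(h\epsilon))}}\quad(d=2).$$

(iii) $k_*(\epsilon)\ge\dfrac{\sqrt{\psi/d}}{2\pi h}\ln\dfrac1\epsilon-1$.

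*Proof* The least eigenvalue of $A$ is $2d(1-\cos\pi h)$. It has order $h^2$ and is at most $d\pi^2h^2$. Hence (i) follows from Theorem 3.1(II), where $W$ is a multiple of $I$, and (iii) follows from Theorem 3.2.

For (ii) we estimate $g_m$. The eigenvalues of $J$ are

$$\mu_\alpha=\frac1d\sum_{i=1}^d\cos(\pi h\alpha_i),\qquad\alpha\in\{1,\dots,h^{-1}-1\}^d.$$

They are symmetric about $0$, and $\mu=\cos\pi h$. The squared entries of the orthonormal sine eigenvectors are at most $(2h)^d$. Summing geometric series in (10) gives

$$g_m\le2(2h)^d\Big[m+\sum_{\alpha\ne(1,\dots,1)}\frac1{\mu-\mu_\alpha}\Big].$$

Moreover,

$$\mu-\mu_\alpha=\frac2d\sum_i\sin\frac{\pi h(\alpha_i+1)}2\,\sin\frac{\pi h(\alpha_i-1)}2\ge\frac{2h^2}d\big(\|\alpha\|_2^2-d\big).$$

The sum of $(\|\alpha\|_2^2-d)^{-1}$ over $\alpha\ne(1,\dots,1)$ is $O(\ln(1/h))$ for $d=2$ and $O(h^{2-d})$ for $d\ge3$.

In Corollary 2, $\lambda$ has order $h^2$, $L$ has order $\ln(1/\epsilon)\le1/h$, and $m=O(Lh^{-2})$. We may therefore take $g=O(1)$ for $d\ge3$ and $g=O(\ln(1/(h\epsilon)))$ for $d=2$. In both cases $g\lambda=O(h)$, so (14) applies for small $h$. $\square$

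Thus, for $\exp(-1/h)\le\epsilon\le h$ and small $h$, the order of $k_*(\epsilon)$ is exactly $h^{-1}\ln(1/\epsilon)$ if $d\ge3$, or if $\psi>0$ is fixed. In these cases no splitting, however expensive, saves more than a constant factor in steps over the diagonal splitting of Theorem 3.1(II).

Table 1 evaluates the bounds on the finest mesh of [6]. The much smaller iteration counts reported there concern particular data and a residual stopping test.

**Table 1** Worst-case numbers of steps for $d=2$, $\Psi=2I$, $h=2^{-9}$, $\epsilon=10^{-6}$

| Method | Steps | Source |
|---|---|---|
| Method 1 with $N\ge0$, $\Omega\ge D_A+\Psi$ | more than $550\,000$ | Remark 1 |
| Method 2, case (II), $\omega=1/365$ | fewer than $31\,000$ | Theorem 3.1 |
| Any modulus-based scheme | more than $1\,100$ | Theorem 3.2 |

The bound (ii) also survives a common kind of nonlinear multigrid. Let $1/h$ be even, and call a node *coarse* if all its indices are even. By a *coarse-grid correction* we mean appending to the list a vector $\mathcal C(\xi,r)$, where the map $\mathcal C$ is fixed in advance, $\xi$ and $r$ are formed as in Definition 1(a), and the following two conditions hold.

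- There is a fixed matrix $K$ with $\mathcal C(\xi,r)=Kr$ near every point $(\xi_0,0)$ with $\xi_0>0$.
- In the situation of Definition 1(b), $r=0$ and $\xi=T_1z^*-T_2f(z^*)$ for fixed matrices $T_1\ge0$ and $T_2$. Each row of $T_1$ has a positive entry at some coarse node.

For $\varphi=0$, these conditions hold for a full approximation scheme for the modulus equation (cf. [12]) with fixed smoothers and with injection or full weighting. There $\xi$ is the restricted iterate and $r$ is the residual. If $\xi>0$ and $r$ is small, all coarse-level iterates are positive, so the correction is linear in $r$.

**Corollary 4** *Corollary* 3(ii) *remains true, with other constants, if the scheme may also make any prescribed finite number of coarse-grid corrections that are not counted as steps.*

*Proof* In the proof of Theorem 3.3, fix $s_i=1$ at the coarse nodes and take $w^{(0)}=\delta(e-s)$. For small $\delta>0$, all arguments $\xi$ are positive at $\tau=0$. For small $\tau$ the corrections then act as fixed linear maps, so Steps 1 and 2 are unchanged.

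In Step 3, $R_t$ now counts only the non-coarse nodes visited, and $F$ may have a nonnegative constant term. No two coarse nodes are adjacent. For $m\ge2$, at least $m/3$ of the positions $X_0,\dots,X_{m-1}$ are therefore non-coarse, and $(m/3)^2\le R_mZ$. So (11) and (14) hold with $9g$ in place of $g$ throughout. $\square$

*Example 2* Let $A=I-\mu\Pi$, where $\Pi$ is the cyclic shift of order $n\ge3$, and let $\Psi=0$. This nonsymmetric matrix arises from upwind discretization of periodic convection with damping. Here $\kappa=1/(1-\mu)$ and $g_m=1$ for $m\le n$. The matrix $W$ of Lemma 1 is a multiple of $I$.

Let $\lambda=\ln(1/\mu)\le1/22$, $0<\epsilon<1/32$ and $n\ge\lceil L/\lambda\rceil$. Corollary 2 and Theorem 3.1(I) give

$$\frac1{14\sqrt\lambda}\ln\frac1{32\epsilon}\le k_*(\epsilon)\le10\sqrt\kappa\,\ln\frac{6\sqrt\kappa}\epsilon+1.$$

Hence the order $\sqrt\kappa$ cannot be improved on the class of $H_+$-matrices, even for linear problems.

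## 5 Conclusion

For NCP($f$) with an $H_+$-matrix and a nonlinear term satisfying (2), Method 2 converges globally and asymptotically needs $O(\sqrt\kappa)$ steps per digit. Among modulus-based schemes with prescribed linear operations, this worst-case order is optimal for every $M$-matrix with $\Psi\ge\beta D_A$ and fixed $\beta>0$. In the stated tolerance range it is also optimal for the linear obstacle problem in three or more dimensions. For these problems, a better order cannot come from enlarging the set of admissible splittings or parameters.

For $\varphi=0$, a factor of order $\sqrt{g_m}$ remains between our bounds. For the five-point Laplacian it is the square root of a logarithm, and we have not closed this gap.
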